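# Iterative RaSE: A Short Proof of Signal Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Feng (2021) state that, under a stepwise detectable condition, their iterative random subspace ensemble (RaSE) selects a subspace containing every signal with probability tending to one. We give a short proof of this theorem. The proof counts disjoint sets of signals whose total sampling weight exceeds a constant, and shows that this count grows in each round. Its only external tool is Hoeffding's inequality. It allows a diverging number of signals, a regime in which one step of the original proof fails. It also shows that two restrictions in the original statement are unnecessary.

## 1. Introduction

Ensemble methods build a classifier out of many weak learners. In the random subspace method (Ho, 1998), each learner sees a random subset of the features. When only a few features carry signal, most such subsets are useless. Following the random projection ensemble of Cannings and Samworth (2017), the RaSE classifier of Tian and Feng (2021) therefore draws $B_1$ groups of $B_2$ subspaces and keeps the best subspace in each group.

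Their bound on the excess risk consists of an estimation error and the probability that a selected subspace misses a signal. With $p$ features, $s$ signals and subspaces of bounded size, uniform sampling needs $B_2\gg p^{s}$ to make this probability vanish. Their theory concludes with a theorem (Tian and Feng, 2021, Section 3.5) showing that iterative reweighting lowers the requirement to about $p^{q}$ when signals can be detected $q$ at a time. We take this guarantee for the final algorithm as the main theorem of that paper. It holds for a general selection criterion. Their separate results on the ratio information criterion are neither used nor reproved here.

Several related results are known. Tian and Feng (2023) analyze one reweighting step for variable screening, with $s$ fixed. Staerk et al. (2021) prove convergence of an adaptive subspace method on a fixed data set as the number of iterations diverges. Sutera et al. (2018) study sequential random subspaces with trees in an infinite-sample setting. These results do not contain the theorem above, and the original proof is the only one we know of.

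That proof treats the first round, the intermediate rounds and the last round separately. It sums over ordered samples and estimates a hypergeometric tail through a ${}_3F_2$ series. Our argument is simpler in three respects.

- First, we look for a single target subspace containing no noise features. One product of weights bounds its probability.
- Second, we allow subspaces that contain more than $q$ new signals. We only need them to keep the earlier progress, and this follows by comparing two weights.
- Third, one progress statement holds from every state of the algorithm, so a single induction covers all rounds.

We keep from Tian and Feng (2021) the round-by-round strategy, the lower bounds on individual sampling probabilities, and the use of Hoeffding's inequality. Following a constant fraction of a population through successive levels is also the idea behind level-based analysis of evolutionary algorithms (Corus et al., 2018; Dang et al., 2019). Our packing step is the greedy rule for bin covering (Assmann et al., 1984).

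Section 2 describes the algorithm and our measure of progress. Section 3 states the results, and Section 4 discusses them. The complete proof is in Appendix A. Appendix B extends it to a second interpretation of the sampling rule.

## 2. Methodology

Let $S^*\subseteq\{1,\dots,p\}$ be the minimal discriminative set, that is, the smallest set of features given which the label is independent of the other features. Its elements are called *signals*, and $s=|S^*|$. Subspaces have at most $D$ elements, where $s\le D\le p$ as in the original paper. A training sample of size $n$ determines a criterion $\mathrm{Cr}_n$ on subspaces, with population version $\mathrm{Cr}$. Smaller values are better.

### 2.1 Iterative RaSE

Fix a constant $C_0>0$. A *state* is a vector $\eta\in[0,1]^p$ with $\sum_j\eta_j\le D$. Feature $j$ is *retained* if $\eta_j>C_0/\log p$. Its weight is
$$
w_j=\begin{cases}\eta_j,& j\text{ is retained},\\ C_0/p,&\text{otherwise},\end{cases}
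\qquad\text{so that}\qquad \sum_{j=1}^p w_j\le D+C_0 .
$$
To generate a *candidate*, choose $d$ uniformly from $\{1,\dots,D\}$. Then draw $d$ features successively without replacement, each with probability proportional to its weight among the remaining features.

**Algorithm 1 (Iterative RaSE; Tian and Feng, 2021).** Set $\eta^{(-1)}=0$. In each round $t=0,\dots,T$:

1. Using the state $\eta^{(t-1)}$, independently generate $B_1$ groups of candidates. Each group has $B_2^{(0)}$ candidates if $t=0$, and $B_2$ candidates otherwise.
2. In group $i$, select a *winner* $S^{(t)}_{i*}$ minimizing $\mathrm{Cr}_n$. Ties are broken within each group by the same rule.
3. Set $\eta^{(t)}_j=B_1^{-1}\sum_{i=1}^{B_1}\mathbb 1(j\in S^{(t)}_{i*})$.

The initial state gives equal weights, so round 0 uses the hierarchical uniform distribution.

**Remark 1.** Tian and Feng call the sampling law a restrictive multinomial distribution, and their proof computes with the successive draws described above. The name could also mean a multinomial conditioned on having no repeated feature, which is a different law (see Yu, 2012). Appendix B proves the theorem for that law too.

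### 2.2 Blocks of Signals

Write $\eta(Q)=\sum_{j\in Q}\eta_j$ for the *mass* of a set $Q$, and fix a small constant $\delta>0$.

**Definition 1.** A *block* of a state $\eta$ is a set $Q$ of retained signals with $\eta(Q)\ge\delta$. We denote by $K(\eta)$ the largest number of pairwise disjoint blocks.

At least $K(\eta)$ signals are retained, so it suffices to make $K$ large. An individual signal of small weight may be lost in the next round. A block is heavy enough that many winners will meet it.

## 3. Theoretical Studies

Limits are taken as $n\to\infty$, and all parameters except the stated constants may depend on $n$. We write $a\ll b$ for $a/b\to0$ and $a\lesssim b$ for $a=O(b)$.

### 3.1 Coverage of the Minimal Discriminative Set

The following is the assumption of Tian and Feng (2021, Section 3.5), with $s$ and $q$ in place of their $p^*$ and $\bar p^*$.

**Assumption 1.** There are positive sequences $\nu_n\to0$ and $M_n\to\infty$, and an integer $1\le q\le s$, such that the following hold for subspaces of size at most $D$.

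(i) $\sup_S|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|=O_p(\nu_n)$.

(ii) (a) For each $A\subseteq S^*$ with $|A|\le s-q$, there is a set $G(A)\subseteq S^*\setminus A$ of size $q$ such that $\mathrm{Cr}(S')-\mathrm{Cr}(S)>M_n\nu_n$ whenever
$$
S\cap S^*=A\cup G(A)\ne S'\cap S^*\qquad\text{and}\qquad |S'\cap(S^*\setminus A)|\le q .
$$
(b) $\mathrm{Cr}(S')-\mathrm{Cr}(S)>M_n\nu_n$ whenever $S\supseteq S^*$ and $S'\not\supseteq S^*$.

(iii) $D\log\log p\ll\log p$.

By (i), the event
$$
\mathcal E_n=\Big\{\sup_{|S|\le D}|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|\le M_n\nu_n/2\Big\}
$$
has probability tending to one.

**Theorem 1 (Signal coverage).** Suppose that Assumption 1 holds, that $B_1\to\infty$ with $B_1\gg\log s$, and that
$$
Dp^q\lesssim B_2^{(0)},\qquad \Big(1+\frac D{C_0}\Big)^Dp^q(\log p)^s\lesssim B_2\ll\Big(\frac p{qD}\Big)^{q+1}. \tag{1}
$$
Then there are constants $c,\delta>0$ such that, for all large $n$ and every $T\ge\max\{1,\lceil s/q\rceil-1\}$,
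$$
\mathrm P\big(S^{(T)}_{1*}\not\supseteq S^*\big)\le \mathrm P(\mathcal E_n^c)+s^2e^{-2\delta^2B_1}+p^{-c/D}\longrightarrow0 .
$$

**Remark 2.** The original theorem asserts this convergence under the further conditions $B_2^{(0)}\ll(p/(qD))^{q+1}$ and $\lceil s/q\rceil\le T\ll e^{B_1}/s$. It is therefore contained in Theorem 1.

### 3.2 Progress in One Round

Theorem 1 follows by iterating the next statement.

**Proposition 1.** Assume the conditions of Theorem 1, and let $\delta$ be a sufficiently small constant. For all large $n$ and every $t\ge0$, conditionally on any training data in $\mathcal E_n$ and on the earlier rounds,
$$
K(\eta^{(t)})\ge\min\{K(\eta^{(t-1)})+q,\ s\}
$$
with probability at least $1-(s+1)e^{-2\delta^2B_1}$.

**Remark 3.** The original proof argues that, with high probability, no candidate in a group has more than $q$ new signals. It uses a hypergeometric variable with $q$ marked items, although there are $s$ signals. This is harmless for bounded $s$, but the claim can fail when $s$ diverges.

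For example, take $q=1$, $s=D=\lfloor\sqrt{\log p}\rfloor$ and $B_2^{(0)}=B_2=\lfloor p^2/D^3\rfloor$. These values satisfy the original conditions on $D$ and on the group sizes. A candidate in round 0 has at least two signals with probability asymptotic to $D^4/(6p^2)$. The number of such candidates in a group is thus binomial with mean asymptotic to $D/6\to\infty$. Counting blocks lets us handle these candidates.

## 4. Discussion

### 4.1 Summary

The coverage theorem rests on two observations. A group often contains the target subspace, and its winner must then contain the target or have more than $q$ new signals. In addition, a candidate is very unlikely to collect more than $q$ new signals before it meets a given block. As a result, the old blocks survive and $q$ new ones appear in each round until all signals are retained.

### 4.2 Future Work

The upper bound on $B_2$ serves to protect existing blocks. It would be useful to know how far it can be relaxed for criteria with more structure. The factor $(1+D/C_0)^D(\log p)^s$ in the lower bound on $B_2$ allows every retained signal to have the smallest possible weight, and may also be improvable.

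## Appendix A. Main Proofs

We use Hoeffding's (1963) inequality in the following form: if $X\sim\mathrm{Bin}(B_1,\pi)$, then each of the events $\{X/B_1\le\pi-\delta\}$ and $\{X/B_1\ge\pi+\delta\}$ has probability at most $e^{-2\delta^2B_1}$.

Choose $c>0$ so that, for large $n$, $B_2^{(0)}$ and $B_2$ are at least $c$ times their lower bounds in (1). Fix $\delta>0$ with $5\delta\le1-e^{-c}$.

The upper bound in (1) forces $p\to\infty$, so $D\ll\log p$ by Assumption 1(iii). For any constant $C>0$, it also gives
$$
B_2(CD/p)^{q+1}=o(1)\cdot(C/q)^{q+1}\to0, \tag{2}
$$
because $(C/q)^{q+1}\le C\cdot C^q/q!\le Ce^C$. We may therefore take $n$ so large that
$$
D\le\log p,\qquad \frac{C_0D}{\log p}<\delta,\qquad B_2\Big(\frac{C_0D}{\delta p}\Big)^{q+1}\le\delta. \tag{3}
$$

### A.1 Proof of Proposition 1

Condition on training data in $\mathcal E_n$ and on the rounds before $t$. The groups of round $t$ are then independent and identically distributed. Let $A$ be the set of signals retained by $\eta=\eta^{(t-1)}$, and let $L=S^*\setminus A$. Define the *target*
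$$
A^+=\begin{cases}A\cup G(A),&|A|<s-q,\\ S^*,&|A|\ge s-q.\end{cases}
$$
We begin with three lemmas.

**Lemma 1.** If $A^+$ is a candidate in a group, then the winner $W$ of that group satisfies $W\supseteq A^+$ or $|W\cap L|>q$. If $|A|\ge s-q$, then $W\supseteq S^*$.

*Proof.* Since $\mathrm{Cr}_n(W)\le\mathrm{Cr}_n(A^+)$ and $\mathcal E_n$ holds, we have $\mathrm{Cr}(W)-\mathrm{Cr}(A^+)\le M_n\nu_n$. Apply Assumption 1(ii) with $S=A^+$ and $S'=W$, using (a) if $|A|<s-q$ and (b) otherwise. ∎

**Lemma 2.** The probability that $A^+$ is not a candidate in a given group is at most $e^{-c}$ if $t=0$, and at most $p^{-c/D}\le e^{-c}$ if $t\ge1$.

*Proof.* One way to generate $A^+$ is to choose $d=|A^+|$ and draw its elements in a fixed order. Hence a candidate equals $A^+$ with probability at least
$$
\theta=\frac1D\prod_{j\in A^+}\frac{w_j}{w_1+\dots+w_p}.
$$
If $t=0$, the weights are equal and $|A^+|=q$, so $B_2^{(0)}\theta\ge c$.

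If $t\ge1$, put $g=|A^+\setminus A|\le q$. Since $|A|\le s-g$ and $1\le\log p\le p$,
$$
\theta\ge\frac{(1+D/C_0)^{-D}}{D\,p^{g}(\log p)^{s-g}}\ge\frac{(1+D/C_0)^{-D}}{D\,p^{q}(\log p)^{s-q}}.
$$
Thus $B_2\theta\ge c(\log p)/D$. In both cases, conclude with $(1-\theta)^B\le e^{-B\theta}$. ∎

**Lemma 3.** Let $Q$ be a block of $\eta$. With probability at least $1-\delta$, every candidate in a given group that has more than $q$ elements of $L$ also meets $Q$.

*Proof.* The initial state has no blocks, so $t\ge1$. For one candidate, continue drawing until all $p$ features are ordered, and record only the draws in $Q\cup L$. If the candidate avoids $Q$ and has more than $q$ elements of $L$, then the first $q+1$ recorded draws all lie in $L$.

While $Q$ is untouched, its weight is at least $\delta$, whereas $L$ has weight at most $C_0D/p$. Given any such history, the next recorded draw lies in $L$ with probability at most $C_0D/(\delta p)$. The event therefore has probability at most $(C_0D/(\delta p))^{q+1}$. Sum over the $B_2$ candidates and use (3). ∎

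We now prove the proposition. Let $Q_1,\dots,Q_k$ be disjoint blocks of $\eta$, where $k=K(\eta)$. For a group, let $H_0$ be the event that $A^+$ is a candidate. For $1\le i\le k$, let $H_i$ be the intersection of $H_0$ with the event of Lemma 3 for $Q_i$.

By Lemmas 2 and 3, each of $H_0,\dots,H_k$ has probability at least $4\delta$. By Hoeffding's inequality, each occurs in at least $3\delta B_1$ groups, except with total probability at most $(s+1)e^{-2\delta^2B_1}$. Assume that this happens. The rest of the argument is deterministic. Write $\eta'=\eta^{(t)}$, and let $A'$ be its set of retained signals.

If $|A|\ge s-q$, then Lemma 1 shows that at least $3\delta B_1$ winners contain $S^*$. Every signal has $\eta'_j\ge3\delta>C_0/\log p$ and is a block by itself. Hence $K(\eta')=s$.

Suppose now that $|A|<s-q$. By Lemma 1, the winner has at least $q$ elements of $L$ on $H_0$, and it meets $Q_i$ on $H_i$. The fraction of winners containing a signal outside $A'$ is at most
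$$
\eta'(S^*\setminus A')\le sC_0/\log p<\delta. \tag{4}
$$

*The old blocks survive.* By (4), at least $2\delta B_1$ winners meet $Q_i\cap A'$. So $Q_1\cap A',\dots,Q_k\cap A'$ are disjoint blocks of $\eta'$, all contained in $A$.

*There are $q$ new blocks.* Again by (4), at least $2\delta B_1$ winners have $q$ or more elements in $L\cap A'$. Suppose that exactly $h$ elements of $L\cap A'$ have $\eta'_j\ge\delta$. Each of them is a block, so we may assume $h<q$.

Each of those winners contains at least $q-h$ of the other elements of $L\cap A'$. These other elements therefore have total mass at least $2\delta(q-h)$, and each has mass below $\delta$. Collect them one at a time, closing a block as soon as its mass reaches $\delta$. Each block uses mass less than $2\delta$, so we obtain at least $q-h$ further blocks.

Since $A$ and $L$ are disjoint, $K(\eta')\ge k+q$. ∎

### A.2 Proof of Theorem 1

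Condition on training data in $\mathcal E_n$. Put $m=\lceil s/q\rceil-1\le s-1$, and apply Proposition 1 to the $m$ rounds $T-m,\dots,T-1$. Except with probability at most $m(s+1)e^{-2\delta^2B_1}\le s^2e^{-2\delta^2B_1}$, we obtain
$$
K(\eta^{(T-1)})\ge mq\ge s-q .
$$
At least $s-q$ signals are then retained at the start of round $T\ge1$. By Lemmas 1 and 2, the winner $S^{(T)}_{1*}$ contains $S^*$ except with probability at most $p^{-c/D}$.

Averaging over the training data gives the stated bound. Its three terms vanish by Assumption 1(i), by the conditions on $B_1$, and by $D\ll\log p$, respectively. ∎

## Appendix B. The Conditioned Multinomial Distribution

This appendix is not needed for the sampling rule used in the original proof. Suppose instead that, given $d$, a candidate consists of $d$ independent weighted draws conditioned to be distinct. A set $U$ of size $d$ then has probability proportional to $\prod_{j\in U}w_j$. We show that Proposition 1, and hence Theorem 1, still holds if $21\delta\le1-e^{-c}$.

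Lemma 1 does not depend on the sampling law. Lemma 2 remains valid because conditioning only increases the probability of a sequence of distinct features. The two laws agree in round 0, and the case $|A|\ge s-q$ uses only Lemmas 1 and 2. So let $t\ge1$ and $|A|<s-q$, and keep the notation of A.1.

**Step 1: an exchange inequality.** Fix $J\subseteq L$ with $|J|=q+1=u+v$, and fix $u$ of the blocks $Q_i$. For large $n$, a candidate $S$ satisfies
$$
\mathrm P(S\supseteq J,\ S\text{ avoids these }u\text{ blocks})\le\Big(\frac{C_0}{\delta p}\Big)^u\Big(\frac{2D}p\Big)^v. \tag{5}
$$
To see this, take such a set $S$ and delete $J$. Add one element from each of the $u$ blocks, followed by an ordered list of $v$ distinct unretained features outside $S$. At most $D\log p/C_0$ features are retained, so each entry of the list has at least $p/2$ choices.

The size of the set is unchanged. Summed over all choices, the probabilities of the resulting sets total at least $(\delta p/C_0)^u(p/2)^v$ times the probability of $S$. A resulting set and the list together determine $S$ and the other choices, so each set arises at most $D^v$ times. This proves (5).

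**Step 2: lost blocks force additional new signals.** Call $Q_i$ *weak* if the winner meets it with probability less than $3\delta$, and let $r$ be the number of weak blocks. Call $j\in L$ *strong* if the winner contains it with probability at least $2\delta$. Let $F$ consist of all strong signals, or of $3q+1$ of them if there are more.

Call a candidate *narrow* if it avoids at least $r/2$ weak blocks and contains a set $J\subseteq L$ with $|J|=q+1$ and $u=|J\setminus F|\le r/2$. Among all families of $u$ weak blocks, such a candidate avoids a fraction at least $\binom{\lceil r/2\rceil}{u}/\binom ru\ge(2e)^{-u}$. Averaging (5) over these families and summing over $J$ gives
$$
\mathrm P(S\text{ is narrow})\le\sum_{u=0}^{q+1}\binom{|F|}{q+1-u}s^u\Big(\frac{2eC_0}{\delta p}\Big)^u\Big(\frac{2D}p\Big)^{q+1-u}\le\Big(\frac{CD}p\Big)^{q+1},
$$
where $C=8\max\{2,2eC_0/\delta\}$. By (2), a group contains a narrow candidate with probability at most $\delta$ for large $n$.

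By Markov's inequality, the winner meets more than $r/2$ weak blocks with probability at most $6\delta$. Hence, with probability at least $14\delta$, a group is *good*: it contains $A^+$, it has no narrow candidate, and its winner avoids at least $r/2$ weak blocks.

If $r\ge1$, the winner of a good group does not contain $A^+$. By Lemma 1, it contains a set $J\subseteq L$ of size $q+1$. Since the winner is not narrow, $r/2<|J\setminus F|\le q+1$. It follows, whether or not $r=0$, that $r\le2q+1$ and that the winner of a good group has at least
$$
\max\{r/2,\ q-|F|\}\ge(r+q-|F|)/3 \tag{6}
$$
elements of $L\setminus F$.

**Step 3: counting blocks.** Apply Hoeffding's inequality to at most $k+|L|+1\le s+1$ frequencies. Except with probability at most $(s+1)e^{-2\delta^2B_1}$, all of the following hold:

- each $Q_i$ that is not weak meets at least $2\delta B_1$ winners;
- each strong signal has $\eta'_j\ge\delta$, and every other $j\in L$ has $\eta'_j\le3\delta$;
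- at least $13\delta B_1$ groups are good.

By (4), the sets $Q_i\cap A'$ supply at least $k-r$ blocks. The elements of $F$ supply $|F|$ more, so we are done if $|F|\ge r+q$.

Otherwise $|F|<3q+1$, so $F$ contains every strong signal. By (4) and (6), the set $(L\setminus F)\cap A'$ has mass at least $4\delta(r+q-|F|)$, and each of its elements has mass at most $3\delta$. Greedy collection uses mass less than $4\delta$ per block and gives $r+q-|F|$ further blocks. Thus $K(\eta')\ge k+q$. ∎
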